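# A Distributed Algorithm and a Query Lower Bound for Approximate Fisher Equilibrium in Economies with Non-Convex Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fleischer, Khandekar and Saberi showed that if aggregate demand in a Fisher market is convex in the prices, a tâtonnement finds prices, summing to the total budget, at which demand is at most $1+\epsilon$ times supply. We ask what factor can be reached when demand is not convex and utilities are only continuous, monotone and quasi-concave. If all goods are normal for every agent, we reach $2+\epsilon$, provided the agents may overspend by an $\epsilon$ fraction in total. The number of iterations is nearly linear in the number $m$ of goods. One convex program then removes the overspending. For nonsatiated separable piecewise-linear concave utilities, this gives exactly optimal bundles in time polynomial in the input size and $1/\epsilon$. Without normality, even the factor $2^{c\sqrt{\log m}}$, for some constant $c>0$, requires superpolynomially many demand queries.

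## 1 Introduction

A Fisher market consists of divisible goods and of agents who bring money to buy them. Suppose that we post prices under which the whole supply is worth exactly the agents' money, and each agent picks a best affordable bundle. The prices are an equilibrium if no good is overdemanded. Otherwise their quality can be measured by the largest ratio $\rho$ of demand to supply, which is the factor by which the stock must be enlarged to serve everyone.

Fleischer, Khandekar and Saberi [6] reach $\rho=1+\epsilon$ when aggregate demand is a convex function of the prices. Their argument has two parts. A multiplicative update produces a sequence of prices whose *average demand* is nearly feasible, and this works in every market. Jensen's inequality then bounds the demand at the *average price*. We ask how much is lost when the second part is unavailable.

Some loss is to be expected. For separable piecewise-linear concave (SPLC) utilities, computing an equilibrium is PPAD-hard [3, 17]. It remains hard if every good need only clear to within a small constant [4], and indeed to within any constant below $1/3$ [16]. These results bound the demand for each good from below as well as from above, which is a stronger requirement than ours. On the positive side, Garg, Tao and Végh [7] clear SPLC markets exactly while giving each agent half of her optimal utility. We know of no earlier algorithm that gives optimal bundles with constant $\rho$ in these markets, and of no superconstant lower bound on $\rho$ for utility-maximizing agents.

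We show that the answer depends on whether goods are *normal*, meaning that an agent who becomes poorer need not buy more of anything.

- With normal goods, $\rho=2+\epsilon$ is reached in $O(m\epsilon^{-2}\log m)$ iterations, as many as in [6], with total overspending $\epsilon$ (Theorem 3.1). Each iteration makes $O(1/\epsilon)$ aggregate demand queries. For nonsatiated SPLC utilities we obtain $\rho=2+\epsilon$ with exactly optimal bundles, in time polynomial in the input size and $1/\epsilon$ (Corollary 3.5 and Section 5).
- For general quasi-concave utilities, reaching $\rho=2^{c\sqrt{\log m}}$ takes at least $2^\rho$ demand queries, even if overspending $m^{-2}$ is allowed (Theorem 4.1). This bound is unconditional.

The algorithm borrows an idea of Hildenbrand [9], who proved that identical agents with uniformly distributed incomes together obey the law of demand. Random incomes also appear in recent work on assignment and voting [11, 15]. We show that uniform incomes give a form of convexity, and that this restores Jensen's inequality at the cost of a factor 2. The lower bound starts from Rubinstein's hard instances of Brouwer's problem [14]. It amplifies a small gap by nesting a market inside itself, in the spirit of self-improvement arguments such as [10].

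We do not determine the best factor in either case. In particular, we do not claim that 2 is optimal, and the only upper bound we know for general markets is $\rho=m$, from uniform prices.

## 2 Problem Definition

There are $m\ge2$ goods, each in unit supply, and $n$ agents with budgets $c_i>0$, where $\sum_ic_i=1$. For a nonnegative vector $p$ we write $|p|=\sum_jp_j$, and $p>0$ means that all entries are positive. Throughout, the utilities $u_i:\mathbb R^m_+\to\mathbb R$ are continuous and have the following two properties.

- **Monotonicity.** If $x\ge y$ then $u_i(x)\ge u_i(y)$, strictly so if $x-y>0$.
- **Quasi-concavity.** Every set $\{x:u_i(x)\ge v\}$ is convex.

A bundle is *optimal* for prices $p$ and budget $b$ if it maximizes $u_i$ subject to $p\cdot x\le b$. Section 3 uses one more property.

- **Normality.** If $p>0$, $0\le b\le b'$, and $x'$ is optimal for $p$ and $b'$, then some $x\le x'$ is optimal for $p$ and $b$.

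Define the indirect utility and the expenditure function by
$$V_i(p,b)=\sup\{u_i(x):p\cdot x\le b\},\qquad e_i(p,v)=\inf\{p\cdot x:u_i(x)\ge v\}.$$
We use the following standard facts. The function $e_i(\cdot,v)$ is concave, nondecreasing and positively homogeneous. For $p>0$, $V_i(p,\cdot)$ is an increasing bijection from $[0,\infty)$ onto the range of $u_i$, with inverse $e_i(p,\cdot)$. The cheapest bundles of utility at least $v$ are then exactly the optimal bundles for budget $e_i(p,v)$.

A price vector $p\ge0$ is a *$(\rho,\zeta)$-equilibrium* if there are bundles $x_i$ such that
$$|p|=1,\qquad u_i(x_i)\ge V_i(p,c_i)\ \text{ for all } i,\qquad \sum_ix_i\le\rho\mathbf 1,\qquad \sum_ip\cdot x_i\le1+\zeta. \tag{1}$$
By monotonicity each $x_i$ costs at least $c_i$, so $\zeta$ bounds the total overspending. If $\zeta=0$, every bundle is optimal. A $(1,0)$-equilibrium always exists [1], and the algorithm of [6] finds a $(1+\epsilon,0)$-equilibrium when demand is convex.

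An *aggregate demand query* names prices $p>0$ and returns $x(p)$, a sum of optimal bundles of the agents, with ties broken arbitrarily. Unlike in [6], queried prices need not sum to 1.

## 3 A Distributed Algorithm for Normal Goods

The algorithm appears in Figure 1. Its update is that of [6], which follows Garg and Könemann [8]. The difference is in step (2b), where each price vector is announced at many price levels. Dividing all prices by $b$ has the same effect as multiplying all budgets by $b$, so this step simulates incomes spread uniformly over $[0,2c_i]$.

**Theorem 3.1** *Suppose that all agents satisfy normality, and let $0<\epsilon\le1$. The algorithm in Figure 1 outputs a $(2+\epsilon,\epsilon)$-equilibrium $\tilde p>0$. It runs for $O(m\epsilon^{-2}\log m)$ iterations, each making $O(1/\epsilon)$ aggregate demand queries.*

> 1. Let $K=\lceil10/\epsilon\rceil$ and $\gamma=1/K$. Set $\pi_j=1$ for every good $j$.
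> 2. For $r=1,\dots,R$, where $R=m\lceil K^2\ln m\rceil$:
>
>    (a) Choose any $p^r\ge(1-\gamma)\pi/|\pi|$ with $|p^r|=1$, for instance $\pi/|\pi|$.
>
>    (b) Query the demand at prices $Kp^r/l$ for $l=1,\dots,2K$, and let $z^r=\frac1K\sum_lx(Kp^r/l)$.
>
>    (c) Let $M_r=\max_jz^r_j$, and multiply each $\pi_j$ by $1+\gamma z^r_j/M_r$.
> 3. Return the average $\tilde p$ of the vectors $p^r$, with weights proportional to $1/M_r$.

Figure 1. Algorithm for problem (1) with normal goods

We prove three lemmas first. Let $\tilde z$ be the average of the $z^r$ with the weights of step 3. The first lemma is the analysis of [6], repeated for our parameters.

**Lemma 3.2** *$\tilde z\le(2+\epsilon)\mathbf 1$.*

*Proof.* We have $p^r\cdot z^r=K^{-2}\sum_{l\le2K}l=2+\gamma$. Hence iteration $r$ multiplies $|\pi|$ by at most $1+\gamma A/M_r$, where $A=(2+\gamma)/(1-\gamma)$. Let $T=\sum_r1/M_r$ and $M=\max_j\tilde z_j$. Since $1+\gamma t\ge(1+\gamma)^t$ for $t\in[0,1]$, the final weights satisfy
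$$\frac{\gamma}{1+\gamma}\,TM\le\max_j\ln\pi_j\le\ln m+\gamma AT.$$
Some good attains the maximum in step (2c) at least $R/m$ times. Thus $TM\ge R/m$, and so $\ln m\le\gamma^2TM$. It follows that $(1-2\gamma)M\le A$. As $\gamma\le1/10$, we get $M\le(2+\gamma)/(1-3\gamma)\le2+10\gamma$. ∎

The next lemma takes the place of convex demand. For $p,q>0$ let
$$\Phi_i(q,p)=\int_0^2e_i\big(q,V_i(p,bc_i)\big)\,db.$$

**Lemma 3.3** *$\Phi_i(q,p)$ is convex in $p$, and $\sum_i\Phi_i(q,\tilde p)\le q\cdot\tilde z$ for all $q>0$.*

*Proof.* For $t\ge0$,
$$e_i(q,V_i(p,bc_i))\ge t\iff V_i(p,bc_i)\ge V_i(q,t)\iff bc_i\ge e_i(p,V_i(q,t)).$$
Exchanging the order of integration gives
$$\Phi_i(q,p)=\int_0^\infty\max\Big\{0,\;2-\frac{e_i(p,V_i(q,t))}{c_i}\Big\}\,dt.$$
The integrand is convex in $p$ because $e_i$ is concave in $p$.

For $b\le l/K$, the bundle that agent $i$ demands at $Kp^r/l$ has utility at least $V_i(p^r,bc_i)$. Its cost at $q$ is therefore at least $e_i(q,V_i(p^r,bc_i))$. Integrating over $b\in[(l-1)/K,l/K]$ and summing over $l$ and $i$ gives $\sum_i\Phi_i(q,p^r)\le q\cdot z^r$. Now apply Jensen's inequality. ∎

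**Lemma 3.4** *If agent $i$ satisfies normality and $q\ge p>0$, then $e_i(q,V_i(p,c_i))\le\Phi_i(q,p)-c_i$.*

*Proof.* Let $g(v)=e_i(q,v)-e_i(p,v)\ge0$. We claim that $g$ is nondecreasing. Put $p_t=p+t(q-p)$. The function $t\mapsto e_i(p_t,v)$ is concave on a neighborhood of $[0,1]$. Wherever it is differentiable, its derivative is $(q-p)\cdot x$ for any bundle $x$ that is cheapest at $p_t$ among those of utility at least $v$. For $v\le v'$, normality provides such bundles with $x\le x'$. Integrating over $t$ proves the claim. Hence
$$e_i(q,V_i(p,c_i))-c_i=g(V_i(p,c_i))\le\int_0^2g(V_i(p,bc_i))\,db=\Phi_i(q,p)-2c_i.\qquad ∎$$

*Proof of Theorem 3.1.* Let $v_i=V_i(\tilde p,c_i)$ and $E(q)=\sum_ie_i(q,v_i)$. The three lemmas give, for every $d\ge0$,
$$E(\tilde p+d)\le(2+\epsilon)(1+|d|)-1=1+\epsilon+(2+\epsilon)|d|. \tag{2}$$
The set $\mathcal S=\sum_i\{x:u_i(x)\ge v_i\}$ is closed, convex and upward closed. We must show that it meets the polytope
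$$\mathcal P=\{x:0\le x\le(2+\epsilon)\mathbf 1,\ \tilde p\cdot x\le1+\epsilon\}.$$
If not, strict separation gives $q\ge0$ with $E(q)>\max_{x\in\mathcal P}q\cdot x$. By linear programming duality there are $t\ge0$ and $d\ge0$ with $q\le t\tilde p+d$ and $E(q)>t(1+\epsilon)+(2+\epsilon)|d|$. Increasing $t$ slightly, we may assume $t>0$. Then $E(q)\le tE(\tilde p+d/t)$ contradicts (2). ∎

When the utilities are known, the overspending can be removed.

**Corollary 3.5** *Under normality, a $(2+\epsilon,0)$-equilibrium is obtained from $O(m\epsilon^{-6}\log m)$ aggregate demand queries and an optimal dual solution of the convex program (3) below. If, in addition, the utilities are piecewise-linear concave and given by explicit linear programs, then the prices and the bundles can be computed in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Let $\lambda=1-\epsilon/8$. Apply Theorem 3.1, with accuracy $\epsilon^2/16$, to the utilities $u_i(x/\lambda)$. In the original units this gives prices $p>0$ with $|p|=\lambda$. It also shows that there are bundles of utilities at least $v_i=V_i(p,c_i)$ whose sum $X$ satisfies
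$$p\cdot X\le1+\epsilon^2/16,\qquad X\le\frac{2+\epsilon^2/16}{\lambda}\,\mathbf 1\le(2+\epsilon/2)\mathbf 1.$$
Consider the program
$$\min\Big\{p\cdot\sum_ih_i\ :\ u_i(h_i)\ge v_i\text{ for all }i,\quad\sum_ih_i\le(2+\epsilon)\mathbf 1\Big\}. \tag{3}$$
The supply constraints are strictly feasible, so they have Lagrange multipliers $d\ge0$. Put $q=p+d$. The optimum is at least 1, and therefore
$$1\le q\cdot X-(2+\epsilon)|d|\le1+\epsilon^2/16-\epsilon|d|/2.$$
Thus $|d|\le\epsilon/8$ and $|q|\le1$.

In an optimal solution, $h_i$ is a cheapest bundle of utility at least $v_i$ at prices $q$. So it is optimal for $q$ and the budget $e_i(q,v_i)\ge c_i\ge|q|c_i$. By normality, some $x_i\le h_i$ is optimal for $q$ and budget $|q|c_i$. Hence $q/|q|$ is a $(2+\epsilon,0)$-equilibrium.

For piecewise-linear utilities, the demand queries, program (3) and the choice of the $x_i$ are linear programs. To keep the numbers short, in step (2a) round $(1-\gamma)\pi/|\pi|$ up to multiples of $1/(mK)$ and add the missing mass to one price. ∎

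## 4 A Lower Bound for General Markets

We now drop normality. We also strengthen the oracle: a *demand query* at $p>0$ returns the set of all optimal bundles of every agent.

**Theorem 4.1** *There is a constant $c>0$ such that the following holds for infinitely many $m$, with $\rho=2^{c\sqrt{\log m}}$. Suppose that a randomized algorithm finds a $(\rho,m^{-2})$-equilibrium with probability at least $2/3$ in every market with $m$ goods and at most $m$ agents with continuous, monotone, quasi-concave utilities. Then it makes at least $2^\rho$ demand queries in the worst case.*

The bound $2^\rho$ exceeds every quasi-polynomial in $m$. By contrast, with normal goods Theorem 3.1 finds a $(3,m^{-2})$-equilibrium with polynomially many queries.

We first build a gadget in which nearly balanced demand reveals an approximate fixed point, whatever the general price level. We then nest $k$ copies of it at decreasing scales. Unless a fixed point is revealed, the distribution of demand over the goods loses a constant amount of entropy at every scale.

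On $\mathbb R^N$ we use the normalized inner product $\langle x,z\rangle=\frac1N\sum_vx_vz_v$, its norm $\|\cdot\|$, and $\|x\|_1=\frac1N\sum_v|x_v|$. Let $Q=[-1,1]^N$. We rely on the following result, rescaled to $Q$. See also the account in [2, Section 1.4].

**Theorem 4.2** (Rubinstein [14]) *There are constants $L\ge1$ and $\epsilon_0,\alpha>0$ such that the following holds for large $N$. A randomized algorithm that, for every $L$-Lipschitz $F:Q\to Q$, finds with probability at least $2/3$ a point with $\|F(x)-x\|\le\epsilon_0$ needs $2^{\alpha N}$ evaluations of $F$.*

Fix such an $F$ and let $D(x)=F(x)-x$. The market will depend on $F$ only through its values on a finite set $W$. We choose $W$, independently of $F$, by a standard random covering argument.

**Lemma 4.3** *For every $r\in(0,1)$ there is $\kappa\in(0,r)$ such that, for large $N$, some finite $W\subset Q$ has the following property. For every $x\in Q$ we have $\mathrm{dist}(x,W)\le2r$, and at most $2^{\alpha N/4}$ points of $W$ lie within $\mathrm{dist}(x,W)+3\kappa$ of $x$.*

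*Proof.* Let $P_x(t)$ be the probability that a uniform point of $Q$ is within distance $t$ of $x$. We have $P_x(2)=1$ and, by the volume of a ball, $P_x(t)\le(3t)^N$. Convexity of $Q$ gives $P_x(\lambda t)\le\lambda^NP_x(t)$ for $\lambda\ge1$. Hence the radius $t_x$ with $P_x(t_x)=(r/2)^N$ lies in $[r/6,r]$.

Let $W$ consist of $\lceil N^2(2/r)^N\rceil$ independent uniform points. The ball of radius $t_x$ about $x$ misses $W$ with probability at most $e^{-N^2}$. The ball of radius $t_x+5\kappa$ contains at most $2N^2(1+30\kappa/r)^N$ points in expectation. For small $\kappa$ and large $N$, Chernoff's bound shows that it contains more than $2^{\alpha N/4}$ points with probability at most $e^{-N^2}$.

So some $W$ avoids both events at all points of a $\kappa$-net of $Q$ of size $2^{O(N)}$. For general $x$, pass to the nearest net point and use the triangle inequality. ∎

**The gadget.** The gadget has a set $G$ of $40N$ goods. For each *block* $q\in\{0,\dots,9\}$ and each $v\in[N]$ there are four, named $X^\pm_{qv}$ and $Z^\pm_{qv}$. Let $\sigma$ be the uniform distribution on $G$. Let $s_{qv}(\phi,\psi)$ be the distribution with masses $(1\pm\phi)/4$ on $X^\pm_{qv}$ and $(1\pm\psi)/4$ on $Z^\pm_{qv}$.

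Given $y\in\mathbb R^G$ and a block $q$, put $x_v=y(X^+_{qv})-y(X^-_{qv})$ and $z_v=y(Z^+_{qv})-y(Z^-_{qv})$, and let $\bar y_v$ be the mean of these four entries of $y$. We call $x$ the *point encoded by $y$ in block $q$*. Note that
$$s_{qv}(\phi,\psi)\cdot y=\bar y_v+(\phi x_v+\psi z_v)/4.$$

The gadget also has a set of *roles*. Each role $a$ has one or two *options* $b$. An option consists of an increasing function $t_{ab}:\mathbb R\to\mathbb R$ and a finite list of *items* $(s,f)$, where $s$ is a distribution on $G$ and $f\in[0,1]$. The *value* of an item at $y$ is $t_{ab}^{-1}(-s\cdot y-f)$.

Let $\tau$ have period 10, with $\tau(u)=2u-2$ on $[0,2]$ and $\tau(u)=3-u/2$ on $[2,10]$. Block $q$ has the following roles.

- One *evaluator*. It has a single option, with $t(u)=u$. For each $w\in W$ it has the item
$$s=\frac1N\sum_vs_{qv}\Big(-\frac{w_v}{96},\ \frac{\kappa^2D_v(w)}{96}\Big),\qquad f=\frac{\|w\|^2}{768}.$$
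- A *switch* for each $v\in[N]$, each $\chi=\pm1$, and each midpoint $\xi$ of a partition of $[-3,3]$ into $N$ equal intervals. Option 1 has $t(u)=u$ and the single item $(s_{qv}(\chi/2,\chi/2),0)$. Option 2 has $t(u)=u+\tau(u-q)+\xi$ and the single item $(s_{qv}(\chi,\chi/2),0)$.

Every $t_{ab}$ is continuous, has slopes in $[1/2,3]$, and satisfies $|t_{ab}(u)-u|\le5$. The *role distribution* picks a uniform block and then, with equal probabilities, its evaluator or a uniform switch of it.

A vector $\hat y\in[0,1]^G$ is an *$\eta$-solution* if there are a number $\theta$ and a random triple (role, option, item), with the role following the role distribution, such that:

(i) at $y=\theta\mathbf 1+\hat y$, the value of the item falls short of the best value available to the role by at most $\eta$ in expectation;

(ii) the mean $S=\mathbb E\,s$ satisfies $(S-\sigma)\cdot(y'-\hat y)\le\eta$ for all $y'\in[0,1]^G$.

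**Lemma 4.4** *Let $r$ be a sufficiently small constant, let $\kappa$ be given by Lemma 4.3, let $\eta=\kappa^3$, and let $N$ be large. Then every $\eta$-solution encodes, in some block, a point $x$ with $\|D(x)\|\le\epsilon_0/2$.*

*Proof.* The implied constants in this proof are absolute. Let $q_0=\lfloor-\theta-1\rfloor$, and consider the block $q\equiv q_0\pmod{10}$. Its vectors $x$ and $z$ lie in $Q$.

For a switch, option 1 has value $u_1=-\bar y_v-\chi(x_v+z_v)/8$. This lies in $[-\theta-1,-\theta]\subset[q_0,q_0+2]$, so $\tau(u_1-q)=2(u_1-q_0)-2$. Let $u_2$ be the value of option 2 and $t$ its function. Then $t(u_2)-t(u_1)=\xi^*-\xi$, where
$$\xi^*=-\chi x_v/8-\tau(u_1-q)=2(\bar y_v+q_0+1)+\chi(x_v+2z_v)/8.$$
The first expression shows that $|\xi^*|<3$. Option 2 is better exactly when $\xi<\xi^*$, which holds for a fraction $(3+\xi^*)/6+O(1/N)$ of the values of $\xi$. The worse option loses at least $|\xi-\xi^*|/3$. By (i), a random switch of the block therefore takes the worse option with probability $O(\sqrt\eta+1/N)=O(r)$.

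Averaging over $\chi$ and $\xi$, the switches with index $v$ have mean parameter $\psi$ exactly 0. Their mean parameter $\phi$ is $(x_v+2z_v)/96$, up to an error whose average magnitude over $v$ is $O(r)$.

For the evaluator, the value of item $w$ is a constant minus
$$\big(\|w-x\|^2+2\kappa^2\langle D(w),z\rangle\big)/768. \tag{4}$$
Since $|\langle D(w),z\rangle|\le2$, condition (i) and Lemma 4.3 show that its random item has $\mathbb E\|w-x\|^2=O(r^2)$.

Write the masses of $S$ on $X^\pm_{qv}$ and $Z^\pm_{qv}$ as $(1\pm A_v)/(40N)$ and $(1\pm A'_v)/(40N)$. We have shown that $192A$ is within $O(r)$ of $x+2z-\mathbb Ew$ in $\|\cdot\|_1$, and that $192A'=\kappa^2\,\mathbb ED(w)$. Hence
$$\|96A-z\|_1=O(r),\qquad\|192\kappa^{-2}A'-D(x)\|_1=O(Lr).$$
By (ii), $\langle A,x'-x\rangle+\langle A',z'-z\rangle\le40\eta$ for all $x',z'\in Q$. Taking $(x',z')=(F(x),z)$ gives $\langle z,D(x)\rangle\le O(r)$. Taking $(x',z')=(x,\operatorname{sign}D(x))$ gives $\|D(x)\|_1-\langle z,D(x)\rangle\le O(Lr+\eta/\kappa^2)$. Adding these, we obtain $\|D(x)\|^2\le2\|D(x)\|_1=O(Lr)$. ∎

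**The market.** Fix $r,\kappa,\eta$ as in Lemma 4.4. Let $k$ be large and $N=2^k$. Number the roles $1,\dots,n_0$, where $n_0=10+20N^2$, and put
$$B=N^4,\qquad\mu=\frac1{Nn_0B},\qquad\delta=\frac\mu N.$$
Take a tree of depth $k$ in which the children of a node $\nu$ are $(\nu,j,l)$ for $j\in G$ and $l\in[B]$. We call $l$ the *copy*. The goods of the market are the leaves. Thus $m=(40N^5)^k=2^{\Theta(k^2)}$, and $m^{-2}\le\delta^{k+2}$.

The agents are the sequences $\mathbf a=(a_1,\dots,a_k)$ of roles, so there are at most $m$ of them. The budget $c_{\mathbf a}$ is the probability of $\mathbf a$ under $k$ independent draws from the role distribution.

A *strategy* $\omega$ of agent $\mathbf a$ picks an option $b_h$ of each role $a_h$. At each node $\nu$ of depth $h-1$ it also picks an item $(s,f)$ of option $b_h$ and a map from $G$ to the children of $\nu$. This defines a random walk $\nu_0,\dots,\nu_k$ from the root to a leaf. In step $h$ the walk draws $i\in G$ from the distribution $s$ at its current node $\nu$. It moves to the child $(\nu,j,l)$ assigned to $i$, and is charged
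$$\delta^h\big(f+\mathbb 1[j\ne i]+\mu a_hl\big).$$
Note that $\mu a_hl\le1/N$, so the charge is at most $3\delta^h$. Let $s_\omega$ be the distribution of the leaf and $f_\omega$ the expected total charge. Put
$$T_h(u)=\delta^ht_{a_hb_h}(u/\delta^h),\qquad t_\omega(u)=f_\omega+T_k\circ\dots\circ T_1(u).$$
The function $t_\omega$ is continuous and strictly increasing, and $|t_\omega(u)-u|\le1/4$.

For a bundle $\mathbf x$ define
$$H(\mathbf x,u)=\max\Big\{-\sum_\omega\lambda_\omega t_\omega(u)\ :\ \lambda\ge0,\ \sum_\omega\lambda_\omega s_\omega\le\mathbf x\Big\}.$$
This function is continuous. In $\mathbf x$ it is concave, nondecreasing and positively homogeneous. In $u$ it is strictly decreasing while positive, and it vanishes for $u\ge1/4$. Every point mass on a leaf is some $s_\omega$, so $H(\mathbf x,u)\to\infty$ as $u\to-\infty$ whenever $\mathbf x\ne0$.

For such $\mathbf x$, let $U(\mathbf x)$ be the unique solution of $H(\mathbf x,U)=mc_{\mathbf a}$, and let $U(0)=-\infty$. The agent's utility is $e^{U}$. Since $U(\mathbf x)-u$ has the sign of $H(\mathbf x,u)-mc_{\mathbf a}$, this utility is continuous, monotone and quasi-concave.

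Given prices $p\ge0$, let $u^*$ solve $\min_\omega\big(mp\cdot s_\omega+t_\omega(u^*)\big)=0$. Define the *loss* of a strategy by
$$\ell_\omega=mp\cdot s_\omega+t_\omega(u^*)\ge0.$$
The agent can afford $U\ge u$ for every $u<u^*$, by buying $mc_{\mathbf a}s_\omega/(-t_\omega(u))$ for a strategy of zero loss. Conversely, suppose $U(\mathbf x)\ge u^*$. Then some $\lambda\ge0$ satisfies
$$\sum_\omega\lambda_\omega s_\omega\le\mathbf x,\qquad-\sum_\omega\lambda_\omega t_\omega(u^*)=mc_{\mathbf a},\qquad\text{and hence}\qquad\sum_\omega\lambda_\omega\ell_\omega\le m(p\cdot\mathbf x-c_{\mathbf a}). \tag{5}$$
It follows that, for $p>0$, the optimal bundles are exactly the nonnegative combinations of zero-loss vectors $s_\omega$ that cost $c_{\mathbf a}$.

**Lemma 4.5** *A demand query can be answered with $2^{\alpha N/2}$ evaluations of $F$.*

*Proof.* Fix an agent and her options. We minimize $mp\cdot s_\omega+f_\omega$ by backward induction on the tree, recording all best choices at each node. Consider a node of depth $h-1$. Let $\delta^hy_i$ be the least cost of continuing after $i$ is drawn, excluding the term $f$ of the current charge. The best items minimize $s\cdot y+f$.

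The charge depends on $i$ only through $\mathbb 1[j\ne i]$. So the entries of $y$ differ by at most 1, and $x,z\in Q$ in every block. Only the evaluators' items involve $F$. By (4), a best item $w$ satisfies $\|w-x\|^2\le\mathrm{dist}(x,W)^2+8\kappa^2$. Lemma 4.3 leaves at most $2^{\alpha N/4}$ candidates to evaluate.

There are $2^{O(k^2)}$ combinations of agent, options and node. Comparing the results over the options gives $u^*$ and all zero-loss vectors $s_\omega$. ∎

Now let $p$ be a $(\rho,m^{-2})$-equilibrium with $\rho\le N$, and take $\lambda$ from (5) for each agent's bundle. Some leaf has price at most $1/m$. Hence $u^*\ge-5/4$ and $-t_\omega(u^*)\le3/2$, which gives $\sum_\omega\lambda_\omega\ge\frac23mc_{\mathbf a}$.

Draw an agent $\mathbf a$ with probability $c_{\mathbf a}$, draw $\omega$ in proportion to her weights $\lambda_\omega$, and run the walk. By (1) and (5),
$$\Pr[\nu_k=\nu]\le\frac{3\rho}{2m}\ \text{ for every leaf }\nu,\qquad\mathbb E\,\ell_\omega\le\tfrac32\delta^{k+2}. \tag{6}$$

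We examine this experiment one scale at a time. Let $Y(\nu)$ be $m$ times the least price of a leaf below $\nu$. Let $C_h(\omega)$ be the expectation, over the walk of $\omega$, of the first $h$ charges plus $Y(\nu_h)$. It depends only on the first $h$ roles and the first $h$ levels of $\omega$. Let $K(a_{\le h},b_{\le h})$ be the least value of $\delta^{-h}C_h$ for the given roles and options. Given $a_{\le h}$ and $b_{<h}$, the *score* of an option $b$ of $a_h$ is
$$t_{a_hb}^{-1}\big(-K(a_{\le h},(b_{<h},b))\big).$$
Below, $o(1)$ refers to $k\to\infty$.

**Lemma 4.6** *There is an event of probability $1-o(1)$, determined by $(\mathbf a,\omega)$, on which the following hold for every $h$.*

*(a) $\delta^{-h}C_h(\omega)\le K(a_{\le h},b_{\le h})+19\delta$.*

*(b) The option $b_h$ maximizes the score up to $38\delta$.*

*(c) The option $b_h$ is a fixed function of $a_{\le h}$.*

*Proof.* By (6), $\ell_\omega\le\delta^{k+1}$ with probability $1-O(\delta)$. Assume this, and let $u'=\delta^{-h}T_{h-1}\circ\dots\circ T_1(u^*)$. We have $C_h(\omega)\le mp\cdot s_\omega+f_\omega$, and $T_i$ moves its argument by at most $5\delta^i$. Hence
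$$\delta^{-h}C_h(\omega)+t_{a_hb_h}(u')\le10\delta.$$
On the other hand, any choice of the first $h$ levels can be completed by walking straight to a cheapest leaf. The later charges and maps $T_i$ add at most $8\sum_{i>h}\delta^i\le9\delta^{h+1}$, and the resulting loss is nonnegative. So every option $b$ satisfies
$$K(a_{\le h},(b_{<h},b))+t_{a_hb}(u')\ge-9\delta.$$
These two inequalities give (a). They also give (b), because each $t_{ab}^{-1}$ is 2-Lipschitz.

For (c), define $\beta_h(a_{\le h})$ recursively as an option of highest score, given the earlier options $\beta_{<h}$. Fix $a_{<h}$, and let $a_h$ range over the switches with given $q,v,\chi$. The values $K_1,K_2$ of $K$ for the two options depend on $\xi$ only through the term $\mu a_hl$, so they vary by at most $1/N$. If the two scores are within $38\delta$, then
$$|K_2-K_1+\tau(-K_1-q)+\xi|=O(\delta).$$
This confines $\xi$ to an interval of length $O(1/N)$. Thus such a near-tie occurs at some level with probability $O(k/N)$. When none occurs, (b) and induction give $b_h=\beta_h(a_{\le h})$ for all $h$. ∎

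From now on we condition on the event of Lemma 4.6. This changes the distribution of $\mathbf a$ by $o(1)$ in total variation. Each leaf now has probability at most $2\rho/m$. The next lemma shows that the copies keep different agents apart.

**Lemma 4.7** *With probability $1-o(1)$, for every $h$ the role $a_h$ equals a fixed function of $\nu_h$.*

*Proof.* Say that a node $(\nu,j,l)$ of depth $h$ *suits* role $a$ if $Y(\nu,j,l)+\delta^h\mu al$ exceeds its minimum over all copies by less than $\delta^h\mu/2$. By Lemma 4.6(a), replacing each copy chosen in step $h$ by a best one saves at most $19\delta^{h+1}$ in expectation. By Markov's inequality, $\nu_h$ suits $a_h$ except with probability $38/N$.

Suppose that $(\nu,j,l)$ suits $a$ and $(\nu,j,l')$ suits $a'$. Adding the two inequalities gives $(a-a')(l-l')<1$. So $l<l'$ implies $a\ge a'$. Consequently, for each $\nu$ and $j$, fewer than $n_0$ copies suit more than one role. The leaves below all such nodes form a fraction at most $kn_0/B$ of the leaves. They are reached with probability at most $2\rho kn_0/B=o(1)$. Outside these events, $a_h$ is the only role that $\nu_h$ suits. ∎

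For a node $\nu$ of depth $h-1$, define $\hat y^\nu\in[0,1]^G$ by
$$\hat y^\nu_j=\min\Big\{1,\ \delta^{-h}\big(\min_lY(\nu,j,l)-Y(\nu)\big)\Big\}.$$
These vectors depend only on $p$.

**Lemma 4.8** *There is a constant $\epsilon>0$ such that, if $k$ is large and $2\rho\le e^{\epsilon^2k}$, then some convex combination of the vectors $\hat y^\nu$ is an $\eta$-solution.*

*Proof.* We first find a level at which demand is balanced, using the entropy argument familiar from parallel repetition [13]. Distances between distributions are total variation distances.

The relative entropy of $\nu_k$ with respect to the uniform distribution is at most $\ln(2\rho)\le\epsilon^2k$. By the chain rule and Pinsker's inequality, there is a level $h$ with the following property. Writing $\nu_h=(\nu,j,l)$, the law of $(\nu,j)$ is within $\epsilon$ of $\mathrm{law}(\nu)\otimes\sigma$.

By Lemma 4.7, the law of $(a_{<h},\nu,j)$ is then within $\epsilon+o(1)$ of $\mathrm{law}(a_{<h},\nu)\otimes\sigma$. By averaging, we can fix a value of $a_{<h}$ conditioned on which

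- the law of $(\nu,j)$ is within $2\epsilon$ of $\mathrm{law}(\nu)\otimes\sigma$, and
- the law of $a_h$ is within $2\epsilon$ of the role distribution.

Condition on this value. By Lemma 4.6(c), $b_{<h}$ is now fixed too. Write $K_{ab}$ for the value of $K$ with role $a$ and option $b$ at level $h$, and put
$$\hat y=\mathbb E\,\hat y^\nu,\qquad\theta=\delta^{-h}\,\mathbb E\,C_{h-1}(\omega).$$

Every item $(s,f)$ of every option $b$ of every role $a$ satisfies
$$K_{ab}\le\theta+s\cdot\hat y+f+1/N. \tag{7}$$
To see this, take the first $h-1$ levels of a random $\omega$, and use $(s,f)$ at every node $\nu$ of depth $h-1$. Map $i$ to its cheapest copy if $\hat y^\nu_i<1$, and to the cheapest child of $\nu$ otherwise. Averaged over $\omega$, the resulting $\delta^{-h}C_h$ is at most the right side of (7).

Now let $(s,f)$ be the item actually used in step $h$, and let $i$ be the element drawn from $s$. The law of $i$ is $S=\mathbb E\,s$. Let $d$ be the distance between $S$ and $\sigma$. By Lemma 4.6(a),
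$$\mathbb E\,K_{a_hb_h}+19\delta\ \ge\ \theta+\mathbb Ef+\Pr[j\ne i]+\mathbb E\,\hat y^\nu_j\ \ge\ \theta+\mathbb Ef+d+\sigma\cdot\hat y-4\epsilon.$$
Let $\Delta\ge0$ be the slack in (7) for the item used. The last display becomes
$$\mathbb E\,\Delta+\big(d-(S-\sigma)\cdot\hat y\big)\le4\epsilon+o(1).$$
The term in parentheses equals $\max_{y'\in[0,1]^G}(S-\sigma)\cdot(y'-\hat y)$, which is nonnegative. So both terms are $O(\epsilon)$. This gives condition (ii) with error $O(\epsilon)$.

By (7), the value of any item at $\theta\mathbf 1+\hat y$ is at most the score of its option plus $2/N$. The item used has value at least the score of $b_h$ minus $2\Delta$. With Lemma 4.6(b), this gives condition (i) with error $O(\epsilon)$.

Finally, replace the law of $a_h$ by the role distribution. Keep the law of the option and item given the role, choosing it arbitrarily for roles of probability zero. All values lie in $[-\theta-7,-\theta+5]$, so both errors change by $O(\epsilon)$. It suffices to take $\epsilon$ to be a small multiple of $\eta$. ∎

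*Proof of Theorem 4.1.* Since $\log m=\Theta(k^2)$, we can choose $c$ so that, for large $k$, $2\rho\le e^{\epsilon^2k}$ and $\rho\le\min\{1,\alpha/4\}\,N$. Suppose that an algorithm makes fewer than $2^\rho$ queries. Run it on the market built from $F$. By Lemma 4.5, this takes at most $2^{3\alpha N/4}$ evaluations of $F$.

Suppose that it succeeds. Its prices determine at most $10m$ points of $Q$, namely those encoded by the vectors $\hat y^\nu$ in the ten blocks. By Lemmas 4.8 and 4.4, some convex combination $x$ of these points has $\|D(x)\|\le\epsilon_0/2$.

We locate it by Maurey's sampling argument. The mean of $t$ independent samples from this combination has expected squared distance at most $1/t$ from $x$. So for a suitable constant $t$, some mean of $t$ of the points is within $\epsilon_0/(2L+2)$ of $x$, and there $\|D\|\le\epsilon_0$. We test all $m^{O(1)}$ such means. The total number of evaluations is $2^{3\alpha N/4}+2^{O(k^2)}<2^{\alpha N}$, contradicting Theorem 4.2. ∎

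## 5 Examples

Normality is a condition on each agent separately, so Section 3 applies to any mixture of the following kinds of agents, provided their utilities meet the standing assumptions of Section 2.

- **Agents with convex demand.** Suppose that an agent's optimal bundle is unique and convex in $p>0$. Along a ray $tp$, each coordinate is nonnegative, convex, and tends to 0 as $t\to\infty$. It is therefore nonincreasing in $t$, which is normality.

- **Homogeneous utilities.** Optimal bundles scale with the budget. This covers linear, Leontief, Cobb-Douglas and CES utilities.

- **Perfect complements.** Let $u(x)=\min_{j\in J}f_j(x_j)$, with each $f_j$ continuous, strictly increasing and zero at zero. The optimal bundle of utility $v$ has coordinates $f_j^{-1}(v)$ on $J$, and these increase with $v$. Every bundle of utility at least $v$ contains this one. So if all agents are of this kind, the output of Figure 1 is already a $(2+\epsilon,0)$-equilibrium.

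- **Separable concave utilities.** Let $u(x)=\sum_jf_j(x_j)$, with each $f_j$ continuous, concave and nondecreasing, and at least one strictly increasing. Given $x'$ optimal for budget $b'\ge b$, choose $x$ optimal for $b$ so as to minimize $\sum_j|x_j-x'_j|$. If $x_j>x'_j$ for some $j$, then $x_l<x'_l$ for some $l$. Move a little money from $j$ to $l$ in $x$, and the same amount from $l$ to $j$ in $x'$. By concavity $u(x)+u(x')$ does not decrease, so both bundles stay optimal. This contradicts the choice of $x$. Hence $x\le x'$.

In particular, Corollary 3.5 computes a $(2+\epsilon,0)$-equilibrium of any nonsatiated SPLC market in time polynomial in the input size and $1/\epsilon$.

For these markets, some factor above 1 is necessary under a complexity assumption. Given a $(\rho,0)$-equilibrium, divide all bundles by $\rho$ and share the leftover goods in proportion to the budgets. The market then clears, and every agent has an affordable bundle with at least $1/\rho$ of her optimal utility. Deligkas et al. [5] show that finding such an outcome is PPAD-hard for some constant $\rho>1$, assuming the PCP-for-PPAD conjecture. A proof of that conjecture has been announced in [12].
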